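\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newcommand{\Run}{\mathsf{Run}}
\newcommand{\Stop}{\mathsf{Stop}}
\newcommand{\Fb}{\overline F}
\newcommand{\Gb}{\overline G}

\begin{document}

\title{Fast-Forwarding Multi-Server Queues at Non-Integer Loads and Exact Steady-State Simulation with Infinite Variance}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\section*{Abstract}
We sample the state of a first-come-first-served GI/GI/$c$ queue at time $t$ exactly, in an expected $O(\log^{c+4}t)$ operations. For a stable queue we obtain exact samplers for the stationary state and the stationary waiting time. Their expected cost is finite even if service and interarrival times have infinite variance, a case that earlier cost guarantees for multi-server queues exclude. We assume that the offered load is not one of $1,\dots,c$, that both input laws have hazard rate at least $a/x$ for large $x$ with some $a>1$, and that the interarrival density eventually dominates an exponential. Cost is counted in real arithmetic, with unit-cost access to the input laws, including their truncated Fourier transforms.

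\section{Introduction}

Let customers arrive at $c$ identical servers according to a renewal process, bring i.i.d.\ service times, and be served in order of arrival. Write $X$ for a generic interarrival time, with law $G$ and mean $\mu$, and $V$ for a generic service time, with law $F$ and mean $m$. The offered load is $\rho=m/\mu$, and the queue is stable if $\rho<c$.

Blanchet and Dong \cite{BD12} sampled the stationary infinite server queue exactly by viewing its customers as the points of a marked point process in a \emph{stable} region, that is, an unbounded region containing finitely many points. They proposed carrying this program to more general queues. Exact samplers for the GI/GI/$c$ queue followed, but their cost is known to have finite mean only under second moment conditions.

The restriction has a simple cause. In steady state, the ages of the services in progress have mean measure $\mu^{-1}P(V>x)\,dx$. The oldest one therefore has expected age at least $EV^2/(2c\mu)$. If $EV^2=\infty$, a method that rebuilds the history of the present customers event by event must cover a period of infinite mean. To avoid this, a sampler has to cross long periods exactly without generating the customers in them. We show how to do so.

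Our contributions are the following. They hold under Assumptions A1)--A3) of Section~\ref{sec:ff}, which are the tail and access conditions summarized in the abstract.

i) If $\rho\notin\{1,\dots,c\}$, the state at time $t$ can be sampled exactly, from any initial state, at an expected cost polylogarithmic in $t$ and in the size of that state. Stability is not needed. See Theorem~\ref{thm:ff}.

ii) If $\rho<c$ and $\rho$ is not an integer, the stationary state and the stationary waiting time can be sampled exactly at finite expected cost. This covers Pareto service and interarrival times of every index above one. See Theorem~\ref{thm:ss}.

The construction is an induction on the number of servers. While one of $k$ servers works on a long job, the others form a queue with $k-1$ servers, so the whole job can be skipped in one call. Logarithmically many such calls carry us across a busy cycle. This lets us sample a cycle in progress at a given instant. Finally, we skip any number of cycles by treating entire cycles as customers of an infinite server queue and sampling only those in a few stable regions. This closes the induction.

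The constants depend on $F$, $G$ and $c$ and are very large. We make no claim of practical speed.

\subsection*{Relevant literature}

For one server, the stationary waiting time is the maximum of a random walk. It was sampled exactly in \cite{EG} for light tails and in \cite{BW} for heavy tails. The latter algorithm terminates under $1+\epsilon$ moments and has finite expected cost under $2+\epsilon$ moments. Infinite server and loss systems are treated in \cite{BD12,BD15}, and the M/G/$c$ queue in \cite{Sig,CK15}. The closest result to ii) is that of Blanchet, Dong and Pei \cite{BDP}, who sample the stable GI/GI/$c$ queue in finite expected time under $2+\epsilon$ moments; see also \cite{BPS}. They need neither densities nor a non-integer load, so our theorem does not contain theirs. We know of no earlier sampler with finite expected cost under infinite variance, even for M/G/2.

Shortcuts in the spirit of i) exist for random walks on graphs \cite{BPR} and for extrema of L\'evy processes \cite{GMU}. The latter rely on fluctuation identities that are not available for several servers.

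We borrow several tools. Lemma~\ref{lem:sum} is an instance of Devroye's methods for sums and characteristic functions \cite{Dev}. Extracting an exponential component from interarrival times appears in \cite{MJ}. Regenerative sampling with Bernoulli factories goes back to \cite{AGT}; see also \cite{FH}. It is applied one transition at a time, for uniformly ergodic chains, in \cite{LDL}. State-dependent drift conditions are developed in \cite{MT} and used for perfect simulation in \cite{CK07}. The exploration in Section~\ref{sec:clan} is a clan of ancestors in the sense of \cite{FFG}.

\section{Sampling the queue at a distant time}\label{sec:ff}

The laws $F$ and $G$ have densities $f$ and $g$ on $(0,\infty)$, and tails $\Fb$ and $\Gb$.

\medskip
\noindent{\bf Assumptions:}

{\bf A1)} There are known $a>1$ and $x_0\ge1$ such that $xf(x)\ge a\Fb(x)>0$ and $xg(x)\ge a\Gb(x)$ for all $x\ge x_0$.

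{\bf A2)} There are known $q,\theta>0$ such that $g(x)\ge 2q\theta e^{-\theta(x-x_0)}$ for all $x\ge x_0$.

{\bf A3)} We know $m$. We can evaluate $f$, $\Fb$, $E[V;V\le x]$ and $E[e^{\mathrm{i}\omega V};V\le x]$, and sample $V$ conditional on any interval of positive probability. The same holds for $X$.
\medskip

No smoothness is required. Assumption A1) holds for gamma, Weibull and lognormal laws, and for every regularly varying density of index below $-2$. Assumption A2) allows Poisson, gamma, lognormal and Pareto arrivals, but excludes bounded interarrival times.

One unit of cost buys a call in A3), an arithmetic operation, rounding or comparison on reals, or a value of an elementary or gamma function. It also buys a uniform, normal, Poisson, binomial or hypergeometric variate. The letters $C$ and $\gamma$ denote positive constants that depend only on the model and may change from line to line. The algorithms use finitely many such constants, and admissible values can be read off the proofs.

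Fix $1<p<\min\{a,2\}$. By A1), $\Fb(x')/\Fb(x)\le(x/x')^a$ for $x'\ge x\ge x_0$, and likewise for $\Gb$. Hence
\begin{equation}\label{eq:res}
E[V^p\mid V>u]+E[X^p\mid X>u]\le C(1+u)^p,\qquad u\ge0.
\end{equation}

Attach to each interarrival time a flag $I\in\{0,1\}$ with
\[
P(I=1\mid X=x)=q\theta e^{-\theta(x-x_0)}\mathbf 1\{x>x_0\}/g(x)\le 1/2 .
\]
If $I=1$, the interval consists of a \emph{first stage} of length $x_0$ followed by an \emph{exponential stage} of rate $\theta$. If $I=0$, the whole interval is the first stage. The \emph{phase} is the time since the last arrival during a first stage, and the symbol $\circ$ during an exponential stage. Given phase $u$, we sample the current pair $(X,I)$ by drawing it conditional on $X>u$ and rejecting if $I=1$ and $u\ge x_0$. The acceptance probability is at least $1/2$.

Consider the queue with $k$ servers, $0\le k\le c$. Its state $y$ consists of the number $n$ of customers present, the ages of the $\min\{n,k\}$ services in progress, and the phase. The state process $Y$ is strong Markov. In particular, at any stopping time we may forget the remaining service and interarrival times and draw them again given the state. Put
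\[
|y|=1+n+\text{sum of the ages}+\text{phase},\qquad L(y,t)=\log(2+|y|+t),
\]
where $\circ$ counts as zero. Let $o$ be the empty state with phase $\circ$, and let $\tau$ be its hitting time.

\begin{theorem}\label{thm:ff}
Assume A1)--A3) and $\rho\notin\{1,\dots,c\}$. There is an algorithm that, given a state $y$ of the $c$-server queue and $t\ge0$, samples $Y(t)$ exactly conditional on $Y(0)=y$, at expected cost at most $CL(y,t)^{c+4}$.
\end{theorem}

For the $k$-server queue, let $\Run_k$ denote a sampler of $Y(t)$ and $\Stop_k$ a sampler of $(\tau\wedge t,Y(\tau\wedge t))$. Call either one \emph{fast} if its expected cost is at most $CL(y,t)^{k+4}$ for all $y$ and $t$. We will build a fast $\Run_k$ for $k=0,1,\dots,c$ in turn.

Two bounds will be used repeatedly. Let $N(t)$ count the arrivals in $(0,t]$. Among the interarrival times that follow the first arrival, let $D_t$ be the index of the $\lceil t/x_0\rceil$-th one that exceeds $x_0$. Then
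\begin{equation}\label{eq:size}
\sup_{s\le t}|Y(s)|\le |y|+(k+1)t+N(t),\qquad N(t)\le D_t .
\end{equation}
The variable $D_t$ is negative binomial, and Chernoff's bound gives
\begin{equation}\label{eq:tail}
P(D_t\ge j)\le Ce^{-\gamma j}\qquad\text{for } j\ge C(1+t).
\end{equation}

\subsection{Simulation of sums and renewal counts}

\begin{lemma}\label{lem:sum}
Let $\zeta=\kappa U+(1-\kappa)\zeta'$, where $U$ is the uniform law on $(1/4,1/2]$, $\zeta'$ is a law on $[0,1]$, and $\kappa\ge\kappa_0>0$ is known. Suppose we can sample $\zeta'$, and evaluate its mean and characteristic function, at bounded expected cost. Then the sum of $n$ independent variables with law $\zeta$ can be sampled at an expected cost bounded uniformly in $n$ and $\zeta$.
\end{lemma}

\begin{proof}
Draw the number $j\sim\mathrm{Bin}(n,\kappa)$ of uniform summands. If $j<\max\{6,\kappa_0n/2\}$, draw the summands one at a time. This contributes at most $Cne^{-\gamma n}$ to the expected cost.

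Otherwise let $Z$ and $Z'$ be the sums of the uniform and of the other summands, each centered and divided by $\sqrt n$. Let $\varphi$ be the density of $Z+Z'$ and $\psi$ its characteristic function, which we can evaluate. Since $|\sin x/x|\le(1+x^2/3)^{-1/2}$,
\[
|\psi(\omega)|\le|Ee^{\mathrm i\omega Z}|\le\Big(1+\frac{\omega^2}{192n}\Big)^{-j/2}\le\Big(1+\frac{\kappa_0\omega^2}{2304}\Big)^{-3}.
\]
So the density of $Z$ is bounded by $C$. It is symmetric and unimodal, so at $z$ it is also at most $2|z|^{-1}P(Z\ge|z|/2)$. By Hoeffding's inequality it is therefore at most $Ce^{-\gamma z^2}$. Convolving, and applying Hoeffding's inequality to $P(|Z'|>|z|/2)$, gives
\[
\varphi(z)\le e(z):=C_0e^{-\gamma_0z^2},
\]
with constants that depend only on $\kappa_0$.

We use acceptance/rejection with envelope $e$, which needs a bounded expected number of proposals. For a proposal $z$ we must compare $\varphi(z)$ with a height uniform on $[0,e(z)]$. For $l=1,2,\dots$ set $h=|z|+l$ and
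\[
\varphi_l(z)=\frac1h\sum_{\omega\in(2\pi/h)\mathbb Z,\ |\omega|\le l}\psi(\omega)e^{-\mathrm i\omega z}.
\]
By Poisson summation, the same expression without the restriction $|\omega|\le l$ equals $\sum_{r\in\mathbb Z}\varphi(z+rh)$. As $|z+rh|\ge|r|l$, the two bounds above give $|\varphi_l(z)-\varphi(z)|\le C_1l^{-5}$.

We stop at the first $l$ for which the height differs from $\varphi_l(z)$ by more than $C_1l^{-5}$. Stage $l$ costs $O(l(|z|+l))$ and is inconclusive with probability at most $4C_1l^{-5}/e(z)$. The expected cost of a proposal is thus at most
\[
C+C\sum_{l\ge1}\int l(|z|+l)\min\{e(z),l^{-5}\}\,dz
\le C+C\sum_{l\ge1}l^{-2}\int(1+|z|)e(z)^{1/5}dz<\infty .\qedhere
\]
\end{proof}

Next we split $F$ into pieces to which Lemma~\ref{lem:sum} applies. The law $G$ is treated in the same way. For $j\ge0$ let $b_j=2^jx_0$, and let $U_j$ be the uniform measure on $(b_j,b_{j+1}]$ of mass $\Fb(b_{j+1})/4$. By A1), its density is at most $f/2$. Put $F'=F-\sum_jU_j\ge F/2$ and
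\[
F_0=U_0+F'|_{(0,b_2]},\qquad F_j=U_j+F'|_{(b_{j+1},b_{j+2}]}\quad(j\ge1).
\]
Then $F=\sum_jF_j$. A variable drawn from the component $F_j$ is said to have \emph{type} $j$ and \emph{bound} $b_{j+2}$. If its value is $v$, then $v\le b_{j+2}\le4v+b_2$.

After division by its bound, a variable of any type satisfies the hypotheses of Lemma~\ref{lem:sum} with $\kappa_0=\min\{1/5,\Fb(b_1)/4\}$. Indeed, A3) supplies the masses, means and transforms, and $F'$ is sampled on an interval by rejection from $F$.

Given $t$, merge all types $j\ge1$ with $b_j>t$ into one \emph{oversize} type with bound $\infty$. This leaves $O(\log(2+t))$ types. The bound of a block of variables is the sum of their bounds, so it depends only on the type counts of the block.

\medskip
\noindent\textbf{Algorithm 1 (Outputs the number of renewals in $(0,t]$ and the age at $t$)}
\begin{itemize}
\item[Step 0.] Set $r=t$. Cut the indices $1,2,\dots$ into blocks of size $2^{\lceil\log_2(2+t)\rceil}$. Treat them in order by Steps 1--3, drawing the multinomial type counts of each when it is reached.
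\item[Step 1.] If the bound of the block is at most $r$, draw its sum type by type with Lemma~\ref{lem:sum} and subtract it from $r$.
\item[Step 2.] If Step 1 does not apply and the block has several indices, divide its type counts between its halves with hypergeometric variates. Treat the left half and then the right half.
\item[Step 3.] In the remaining case the block has one index. Unless it is oversize, draw its value, and subtract it from $r$ if it is at most $r$. If it is oversize or exceeds $r$, stop and output the number of earlier indices and $r$.
\end{itemize}

\begin{lemma}\label{lem:ren}
Algorithm 1 is exact and has expected cost at most $C\log^3(2+t)$. In particular, there is a fast $\Run_0$.
\end{lemma}

\begin{proof}
Given their types, the variables are independent. The decision to draw a sum depends only on types and on earlier variables. This proves exactness.

A block of size $s$ and sum $\Sigma$ that fails the test in Step 1 satisfies $4\Sigma+b_2s>r$. So either $r<2b_2s$, or else $r\ge1$ and $\Sigma>r/8$. Fix $s$. The number of blocks of the first kind is at most one plus $s^{-1}$ times the number of renewal epochs in $(t-2b_2s,t]$, and this has mean at most $C$. Each block of the second kind reduces $r$ by a factor $7/8$, so there are at most $C\log(2+t)$ of them.

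There are $O(\log(2+t))$ sizes, and Step 0 starts a bounded expected number of blocks. Hence an expected $O(\log^2(2+t))$ blocks are visited, each at conditional expected cost $O(\log(2+t))$.

With no servers, only the arrivals evolve. We draw the current pair $(X,I)$. If the next arrival precedes $t$, we apply Algorithm 1 from there and draw the flag of the last interval given its age.
\end{proof}

\subsection{Simulation of the admission of all waiting customers}

\begin{lemma}\label{lem:line}
Let $k\ge1$, suppose that customers are waiting in state $y$, and let $\sigma$ be the time at which the last of them enters service. We can sample $(\sigma\wedge t,Y(\sigma\wedge t))$ at expected cost at most $CL(y,t)^4$. We can also sample $\sigma$ and the service ages at $\sigma$ at expected cost at most $CL(y,0)^4$.
\end{lemma}

\begin{proof}
Until $\sigma$ the servers evolve independently of the arrivals. So we simulate the servers first and then advance the arrivals by $\sigma\wedge t$ with Lemma~\ref{lem:ren}. For the second claim we take $t=\infty$ and omit the arrivals.

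The servers are advanced in rounds, stopping if time $t$ is reached. A round first moves to the next service completion and admits one customer. Suppose $j\ge1$ of the original customers are still waiting. Put $\eta=x_0\Fb(x_0)/(2k)$, and let $u$ be the smaller of $\eta j$ and the time left until $t$. Draw the $k$ remaining service times and condition on them.

Pretending that the supply of customers is unlimited, apply Algorithm 1 to each server. This gives the total number $\Xi$ of services begun in the next $u$ time units, and the final ages. If $\Xi<j$, the unlimited supply made no difference. We keep the outcome and the round ends.

If the event $\mathcal E=\{\Xi\ge j\}$ occurs, we discard the outcome and sample the evolution up to $\sigma$ conditional on $\mathcal E$. This preserves the law. List the next service times $V_1,\dots,V_j$ in the order in which they begin. They are i.i.d.\ and they determine $\mathcal E$. A server begins at most $u/x_0+1$ services longer than $x_0$ in $u$ time units. Therefore
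\[
\mathcal E\subset\mathcal E':=\big\{\#\{i\le j:V_i>x_0\}\le j\Fb(x_0)/2+k\big\},\qquad P(\mathcal E')\le Ce^{-\gamma j}.
\]
We draw $V_1,\dots,V_j$ conditional on $\mathcal E'$ and run the servers event by event, at cost $O(j)$. We repeat this until $\mathcal E$ occurs. The contribution to the expected cost of the round is at most $P(\mathcal E)\cdot Cj\cdot P(\mathcal E')/P(\mathcal E)\le C$. Thus a round has expected cost at most $CL(y,0)^3$.

Consider a round that is not cut short by $t$. By Markov's inequality, with probability at least $1/2$ the server that has just admitted a customer begins $\lfloor\eta j/(2m)\rfloor$ further services within time $\eta j$. Each round therefore multiplies the expected number of original customers still waiting by at most $1-\gamma$. The expected number of rounds is at most $CL(y,0)$.
\end{proof}

\subsection{Bounds on the time to reach $o$}

Let $w$ be the total remaining work of the customers present at time zero. Let $r$ be the remaining length of the first stage, with $r=0$ in phase $\circ$. Let $\mathcal G$ be generated by $r$ and the remaining service requirements of those customers. We write $\|\cdot\|_p$ for the $L^p$ norm and $\|\cdot\|$ for the Euclidean norm.

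\begin{lemma}\label{lem:hit}
Let $k>\rho$. For every state $y$,
\begin{equation}\label{eq:hit}
E_y[(\tau+N(\tau))^p\mid\mathcal G]\le C(1+w+r)^p,\qquad \|\tau+N(\tau)\|_p\le C|y|.
\end{equation}
Moreover, there is $K\ge1$ such that for every $y$,
\begin{equation}\label{eq:drift}
E_y\big[\,|Y(K|y|)|\,;\ \tau>K|y|\,\big]\le|y|/8 .
\end{equation}
\end{lemma}

\begin{proof}
Let the $i$-th arriving customer find the increasingly ordered vector $W_i$ of server workloads. Let this customer bring work $V_i$ and be followed by the interval $(X_i,I_i)$. Then $\|W_1\|\le w$, and the Kiefer--Wolfowitz recursion \cite[Ch.~XII]{Asm} reads
\begin{equation}\label{eq:kw}
W_{i+1}=\mathrm{sort}\,(W_i+\Delta_i)^+,\qquad\Delta_i=V_i(1,0,\dots,0)-X_i(1,\dots,1).
\end{equation}
Let $\iota$ be the first $i$ for which $I_i=1$ and all entries of $W_i+\Delta_i$ are negative. The state $o$ is visited before arrival $\iota+1$. Hence
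\[
\tau+N(\tau)\le A_1+\sum_{i\le\iota}(1+X_i),
\]
where the first arrival time $A_1$ is at most $r$ plus an exponential variable of rate $\theta$.

For ordered $v\ge0$ we have $E\langle v,\Delta_i\rangle=mv_1-\mu\sum_lv_l\le-d\|v\|$, where $d=\mu-m/k>0$. The gradient of $\|\cdot\|^p$ is H\"older continuous of order $p-1$, and $E\|\Delta_i\|^p<\infty$. It follows that
\[
E\|v+\Delta_i\|^p\le\|v\|^p-pd\|v\|^{p-1}+C_2 .
\]
Choose $R$ with $pdR^{p-1}/2\ge C_2+1$. Then choose $B\ge1$ with $B\,P(I=1,X>R+V)\ge C_2+1$. Put $\Psi_i=(\|W_i\|^p+B)^{1/p}\mathbf 1\{i\le\iota\}$. Let $\mathcal F_i$ be generated by $\mathcal G$, $A_1$ and $(V_l,X_l,I_l)_{l<i}$. On $\{i\le\iota\}$, for a small constant $\epsilon\in(0,1)$,
\[
E[\Psi_{i+1}^p\mid\mathcal F_i]\le\Psi_i^p-\tfrac12pd\|W_i\|^{p-1}-1\le\Psi_i^p-p\epsilon\Psi_i^{p-1}\le(\Psi_i-\epsilon)^p .
\]
By the conditional Minkowski inequality, the $p$-th power of
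\[
\Psi_i+\frac{\epsilon}{\|1+X\|_p}\sum_{l\le(i-1)\wedge\iota}(1+X_l)
\]
is a supermartingale. Fatou's lemma gives the first bound in \eqref{eq:hit}. The second follows because $\|1+w+r\|_p\le C|y|$, by \eqref{eq:res} and Minkowski's inequality.

Now let $T=K|y|$ with $K\ge1$. Choose $s$ with $p(1-1/s)>1$. By \eqref{eq:size} and \eqref{eq:tail}, the $L^s$ norm of $|Y(T)|$ is at most $CT$. By \eqref{eq:hit}, $P_y(\tau>T)\le CK^{-p}$. H\"older's inequality bounds the left side of \eqref{eq:drift} by $C|y|K^{1-p(1-1/s)}$, and we take $K$ large.
\end{proof}

\subsection{Simulation of $k$ servers from $k-1$ servers}

Suppose a fast $\Run_{k-1}$ is available. We call the following procedure a \emph{sweep}. It starts from a non-empty state.

\medskip
\noindent\textbf{Algorithm 2 (Outputs the time and state at the end of a sweep)}
\begin{itemize}
\item[Step 1.] If customers are waiting, use Lemma~\ref{lem:line} to advance until all of them have entered service.
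\item[Step 2.] Repeat the following $k$ times, or until the system is empty. Pick a service of greatest age and draw its remaining time $u$. Set this customer and its server aside, and advance the rest of the system by $u$ with $\Run_{k-1}$. Then return the server, which admits a waiting customer if there is one.
\item[Step 3.] If the system is empty, advance to the next arrival.
\end{itemize}

Every step is cut off at the horizon $t$. If this happens in Step 2, the server is returned with its customer, whose age is updated. Each step samples $Y$ exactly at a stopping time. The state $o$ can be entered only at the end of Step 2 or during Step 3, so we can also stop at $\tau$. An empty initial state is handled by Step 3.

The key property is that \emph{every customer present at the start of a sweep has left by its end}. Indeed, after Step 1 at most $k$ of these customers remain, and their services are the oldest.

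\begin{proposition}\label{prop:sweep}
Suppose there is a fast $\Run_{k-1}$. Repeated sweeps give a fast $\Run_k$ if $k<\rho$, and a fast $\Stop_k$ if $k>\rho$.
\end{proposition}

\begin{proof}
Let $J$ be the number of sweeps begun. By \eqref{eq:size}, Lemma~\ref{lem:line} and the hypothesis, the expected cost is at most
\[
C+C\,E_y\big[J\log^{k+3}\big(2+|y|+(k+2)t+N(t)\big)\big].
\]
Every completed sweep contains a departure, so $J\le|y|+N(t)$. By \eqref{eq:tail}, the event $N(t)>C(|y|+t)$ contributes at most a constant. It therefore suffices to prove $E_yJ\le CL(y,t)$.

\emph{Case $k<\rho$.} Fix $k'\in(k,\rho)$. Let $A$ be the first arrival time after the start of a given sweep. Let $(V_i,X_i)_{i\ge1}$ be the service times and following interarrival times of the customers from $A$ on. Since $E(V-k'X)>0$ and $V$ is unbounded, the event
\[
\Big\{V_1\ge1\ \text{ and }\ \sum_{l\le i}(V_l-k'X_l)\ge0\ \text{ for all }i\Big\}
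\]
has a fixed probability $\delta>0$, whatever the past. On this event, the work arriving in $[A,A+u]$ is at least $\max\{1,k'u\}$ for every $u\ge0$.

Let $s_1<s_2<\cdots$ be the end times of this sweep and the later ones. A sweep ends with new customers present, so $s_1\ge A$. The work arriving in $[A,s_j]$ is completed by time $s_{j+1}$. On the event above, therefore,
\[
k(s_{j+1}-A)\ge\max\{1,k'(s_j-A)\}.
\]
So from any state the horizon is reached within $C\log(2+t)$ sweeps with probability at least $\delta$. The Markov property gives $E_yJ\le C\log(2+t)/\delta$.

\emph{Case $k>\rho$.} Let $H(y)=E_y[\tau+n+N(\tau)]$, the expected time plus the expected number of departures until $\tau$. Then $H(y)\le C|y|$ by \eqref{eq:hit}, and $H\ge1$ on non-empty states.

Let $\xi$ be the length of a sweep from a non-empty state $y$, stopped at $\tau$ but not at $t$. All the initial work is done during the sweep, so $\xi\ge w/k$. The sweep ends at $o$ or after a new arrival, so $\xi\ge r$. Also $n\le k+E_yw/m$. Hence \eqref{eq:hit} gives $H(y)\le C_3(1+E_y\xi)$ for some $C_3>1$. Since the sweep contains a departure,
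\[
E_yH(Y(\xi))\le H(y)-1-E_y\xi\le(1-1/C_3)H(y).
\]
Iterating gives $P_y(J>j)\le C|y|(1-1/C_3)^j$, and so $E_yJ\le CL(y,0)$.
\end{proof}

\subsection{Simulation of an excursion in progress}

From now on let $k>\rho$. The process stays in $o$ for an exponential time of rate $\theta$. It then jumps to the state $y_*$ with one customer of age zero and phase zero, for which $|y_*|=2$. An \emph{excursion} is a path from $y_*$ up to $\tau$. Define the finite measure
\[
\nu(ds,dz)=\theta\,P_{y_*}(\tau>s,\ Y(s)\in dz)\,ds,
\]
and put $\Lambda=4\theta K$, with $K$ as in \eqref{eq:drift}. To \emph{sample} a measure of mass at most one means to return a point with that law, and to return nothing with the remaining probability.

We will sample $\nu/\Lambda$ using the kernel
\[
Q(y,dz)=2\,\frac{|z|}{|y|}\,P_y\big(\tau>K|y|,\ Y(K|y|)\in dz\big),
\]
whose mass is at most $1/4$ by \eqref{eq:drift}. We need Huber's Bernoulli factory \cite[Theorem~1]{Hub}. Given $b>1$, $\varepsilon\in(0,1)$ and i.i.d.\ coins of unknown bias $\beta\le(1-\varepsilon)/b$, it produces a coin of bias $b\beta$. The number of coins it uses is a stopping time with mean at most $9.5\,b/\varepsilon$.

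\begin{lemma}\label{lem:Q}
Given a fast $\Stop_k$, we can sample $Q(y,\cdot)$ at expected cost at most $CL(y,0)^{k+4}$. Moreover, $\int(\log^+(|z|/|y|))^{k+4}Q(y,dz)\le C$.
\end{lemma}

\begin{proof}
Put $T=K|y|$, and let $M\ge1$ be a constant chosen below. Let $Q_1$ and $Q_2$ be the restrictions of $2Q(y,\cdot)$ to $\{|z|\le M|y|\}$ and to its complement. We toss a fair coin and sample one of them.

\emph{Sampling $Q_1$.} A \emph{trial} runs $\Stop_k$ from $y$ for time $T$. If $\tau>T$ and $z=Y(T)$ satisfies $|z|\le M|y|$, it returns $z$ with probability $|z|/(M|y|)$. A trial thus samples $Q_1/(4M)$, and its success probability $\beta$ satisfies $4M\beta\le1/2$.

The factory produces a coin of bias $4M\beta$ from at most $76M$ trials on average. On heads we run fresh trials until one succeeds and return its output. On tails we return nothing. This samples $Q_1$, and the fresh trials number at most $4M$ on average. Wald's identity gives the cost bound.

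\emph{Sampling $Q_2$.} Let $v=|y|+(k+1)T$, so that $|Y(T)|\le v+D_T$ by \eqref{eq:size}. Put
\[
\alpha_j=\frac{4(v+j)}{|y|}\,P(D_T=j)\,\mathbf 1\{v+j>M|y|\}.
\]
If $\alpha_j>0$, then $j>(M-1-(k+1)K)|y|$. By \eqref{eq:tail} we can fix $M$, independently of $y$, so that $\alpha_j>0$ implies both $j\ge v$ and $\alpha_j\le j^{-3}/2$.

Draw $j\ge1$ with probability $1/(j(j+1))$ and keep it with probability $j(j+1)\alpha_j\le1$. If it is kept, simulate the queue on $[0,T]$ event by event, conditional on $D_T=j$. Under this conditioning, the $j$-th interarrival time and a uniformly chosen set of $\lceil T/x_0\rceil-1$ earlier ones exceed $x_0$, and the other earlier ones do not. The simulation costs $O(j)$, since there are at most $j$ arrivals and $|y|\le j$.

If $\tau>T$ and $z=Y(T)$ satisfies $|z|>M|y|$, return $z$ with probability $|z|/(v+j)$. Summing over $j$ shows that this samples $Q_2$. The expected cost is at most $C+C\sum_jj\alpha_j\le C$.

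Finally, $|z|/|y|\le M$ under $Q_1$, and $|z|/|y|\le2j$ when $j$ is kept. This gives the moment bound.
\end{proof}

\noindent\textbf{Algorithm 3 (Samples $\nu/\Lambda$)}
\begin{itemize}
\item[Step 0.] Draw $i\ge0$ with probability $2^{-i-1}$. Set $y=y_*$ and $s=0$.
\item[Step 1.] Repeat $i$ times: add $K|y|$ to $s$, then replace $y$ by a sample from $Q(y,\cdot)$. If there is no sample, stop and return nothing.
\item[Step 2.] Draw $u$ uniformly from $(0,K|y|)$ and run $\Stop_k$ from $y$ for time $u$. Return $(s+u,Y(u))$ if $\tau>u$, and nothing otherwise.
\end{itemize}

\begin{proposition}\label{prop:nu}
Given a fast $\Stop_k$, Algorithm 3 samples $\nu/\Lambda$ at finite expected cost. Moreover, $\int L(z,0)^{k+4}\,\nu(ds,dz)<\infty$.
\end{proposition}

\begin{proof}
Cut an excursion at the times $T_0=0$ and $T_{i+1}=T_i+K|y_i|$, where $y_i=Y(T_i)$. Consider the event that it visits $y_0,\dots,y_i$ and is still alive, in state $z$, at time $T_i+u<T_{i+1}$. Relative to the law of the excursion and Lebesgue measure $du$, the algorithm gives this outcome the weight
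\[
2^{-i-1}\cdot\prod_{l=1}^i\frac{2|y_l|}{|y_{l-1}|}\cdot\frac1{K|y_i|}=\frac1{4K}.
\]
The intervals $[T_i,T_{i+1})$ cover $[0,\tau)$. Summing over $i$ shows that the output has law $\nu/(4\theta K)$.

By Lemma~\ref{lem:Q} and Minkowski's inequality, the state $y_l$ after $l$ repetitions of Step 1 satisfies
\[
E[L(y_l,0)^{k+4};\ y_l\text{ exists}]\le C(1+l)^{k+4}.
\]
The expected cost is therefore at most $C\sum_i2^{-i}(1+i)^{k+5}<\infty$. The same estimate, with \eqref{eq:size} and \eqref{eq:tail} applied to Step 2, bounds the integral.
\end{proof}

\subsection{Simulation of $Y(t)$ from stable regions}\label{sec:clan}

It remains to sample $Y(t)$ given $Y(0)=o$. Take a Poisson process of rate $\theta$ on $(0,\infty)$, and mark each point $A$ with an independent excursion, of length $v$ say. The excursions in progress at time $s$ are the points of the stable region $\{(A,v):A<s,\ v>s-A\}$. They are the customers of an infinite server queue, as in \cite{BD12}. Their ages and states at time $s$ form a Poisson process whose intensity is $\nu$ restricted to ages below $s$.

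Going forward in time, call an excursion \emph{used} if no used excursion is in progress when it starts. By lack of memory, the used excursions are i.i.d.\ and are separated by independent exponential gaps of rate $\theta$. With $o$ in the gaps, they form a version of $Y$. To decide whether an excursion is used, we need to know only which of the excursions in progress at its start are used.

\medskip
\noindent\textbf{Algorithm 4 (Outputs $Y(t)$ given $Y(0)=o$)}
\begin{itemize}
\item[Step 0.] Set $i=0$ and $s_0=t$, and start with an empty list.
\item[Step 1.] Call Algorithm 3 a Poisson$(\Lambda)$ number of times, and keep the outputs $(s,z)$ with $s<s_i$. If $i\ge1$, run $\Stop_k$ from each $z$ for time $s_{i-1}-s_i$, and keep only those that reach $o$. For each survivor, add to the list an excursion with start $s_i-s$, state $z$ and label $i$.
\item[Step 2.] If the list is not empty, remove the excursion with the latest start. Call it $e_{i+1}$ and call its start $s_{i+1}$. Increase $i$ by one and go to Step 1.
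\item[Step 3.] Set $J=i$. For $l=J,\dots,1$, mark $e_l$ as used unless the most recently marked excursion has label at most $l$. If a marked excursion has label $0$, output its state. Otherwise output $o$.
\end{itemize}

\begin{proposition}\label{prop:clan}
Let $k>\rho$ and suppose there is a fast $\Stop_k$. Then Algorithm 4 is exact, $EJ\le e^{\Lambda}-1$ for every $t$, and there is a fast $\Run_k$.
\end{proposition}

\begin{proof}
Put $s_{-1}=\infty$ and consider the regions
\[
\mathcal R_i=\{(A,v):A<s_i<A+v\le s_{i-1}\}.
\]
They are disjoint, and $\mathcal R_i$ is determined by the points in $\mathcal R_0,\dots,\mathcal R_{i-1}$. Given those points, the points in $\mathcal R_i$ are therefore still Poisson with the original intensity. Step 1 samples them, by Proposition~\ref{prop:nu}, the Markov property and thinning.

By induction, the list after Step 1 consists exactly of the excursions in progress at $s_i$. An excursion that starts before $s_l$ is in progress at $s_l$ if and only if it has been found with a label at most $l$. Hence Step 3 identifies the used excursions correctly, and the output is $Y(t)$.

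For an excursion $e$ starting at $A$, take the union of the time intervals of all excursions that start at or after $A$. Let $B_e$ be the length of the component that begins at $A$. The excursion $e_{l+1}$ is in progress at $s_l$, which is either $t$ or the start of $e_l$. By induction, every excursion found by the algorithm satisfies $A<t<A+B_e$.

For an excursion added at a fixed time, $B_e$ is distributed as the busy period $B$ of an M/G/$\infty$ queue with arrival rate $\theta$ and load $|\nu|=\theta E_{y_*}\tau\le\Lambda$. That queue is empty a fraction $e^{-|\nu|}=1/(1+\theta EB)$ of the time. The Mecke formula \cite[Theorem~4.1]{LP} now gives
\[
EJ\le\theta\int_0^tP(B>t-A)\,dA\le\theta EB=e^{|\nu|}-1 .
\]

By Proposition~\ref{prop:nu}, each pass through Step 1 has conditional expected cost at most $C\log^{k+4}(2+t)$. If the list is kept in a heap, the bookkeeping costs $O(J\log(2+J))$. This has mean $O(\log(2+t))$, because $EJ\le C$ and $J$ is at most a Poisson$(\theta t)$ variable. To obtain $\Run_k$, apply $\Stop_k$ and, if $\tau<t$, continue with Algorithm 4 for time $t-\tau$.
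\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ff}]
Lemma~\ref{lem:ren} gives a fast $\Run_0$. Let $1\le k\le c$ and suppose there is a fast $\Run_{k-1}$. By assumption $k\ne\rho$. If $k<\rho$, Proposition~\ref{prop:sweep} gives a fast $\Run_k$. If $k>\rho$, it gives a fast $\Stop_k$, and Proposition~\ref{prop:clan} turns this into a fast $\Run_k$.
\end{proof}

\section{Application to steady-state simulation}

Let $\pi$ be the stationary law of the state of the $c$-server queue. Let $W$ be the stationary workload vector of \eqref{eq:kw}, whose first entry is the stationary waiting time.

\begin{theorem}\label{thm:ss}
Assume A1)--A3), and suppose that $\rho<c$ and $\rho$ is not an integer. Then $\pi$ and the law of $W$ can both be sampled exactly at finite expected cost.
\end{theorem}

Given a sample from $\pi$, the remaining service times and the time to the next arrival are drawn at bounded expected cost. We prove the two parts of the theorem in turn. The induction above provides a fast $\Stop_c$, so Proposition~\ref{prop:nu} applies with $k=c$.

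\subsection{Algorithm for the stationary state}

\noindent\textbf{Algorithm 5 (Outputs a sample from $\pi$)}
\begin{itemize}
\item[Step 1.] With probability $1/(1+\Lambda)$, output $o$ and stop.
\item[Step 2.] Otherwise run Algorithm 3. If it returns $(s,z)$, output $z$. If it returns nothing, go to Step 1.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:ss} for $\pi$]
By Lemma~\ref{lem:hit}, the state $o$ is reached from every state in finite mean time. The cycle formula for regenerative processes \cite[Ch.~VI]{Asm} gives
\[
\pi(dz)=\frac{\delta_o(dz)+\nu([0,\infty),dz)}{1+|\nu|}.
\]
One pass through Steps 1 and 2 samples the numerator divided by $1+\Lambda$. So the output has law $\pi$, and the expected number of passes is at most $1+\Lambda$. Each pass has finite expected cost by Proposition~\ref{prop:nu}.
\end{proof}

\subsection{Algorithm for the stationary waiting time}

\noindent\textbf{Algorithm 6 (Outputs a sample of $W$)}
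\begin{itemize}
\item[Step 1.] Repeat Algorithm 5 until it outputs a state $y$ with phase $\circ$.
\item[Step 2.] If customers are waiting in $y$, use Lemma~\ref{lem:line} to sample $\sigma$ and the service ages at $\sigma$. Otherwise set $\sigma=0$. Draw the remaining service times at $\sigma$, counting zero for an idle server. Add $\sigma$ to each and sort them.
\item[Step 3.] Draw $i\ge0$ with probability $q(1-q)^i$. Apply \eqref{eq:kw} to the vector $i$ times, with interarrival times drawn conditional on $I=0$. Output the result.
\end{itemize}

\begin{proof}[Proof of Theorem~\ref{thm:ss} for $W$]
Call a customer a \emph{leader} if its arrival ends an exponential stage. Leaders arrive with stochastic intensity $\theta$ in phase $\circ$, and with intensity zero otherwise. In steady state they therefore find the state distributed as $\pi(\cdot\mid\text{phase }\circ)$. So Steps 1 and 2 produce the workload vector found by a leader.

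The flags are i.i.d.\ with $P(I=1)=q$. A stationary customer is thus $i$ places behind the most recent leader with probability $q(1-q)^i$, where $i=0$ means that it is itself a leader. Given $i$, the intervening interarrival times are i.i.d.\ and conditioned on $I=0$. These times and the intervening service times are independent of the vector the leader found, whose law does not depend on $i$. Hence Step 3 outputs $W$.

The phase $\circ$ has stationary probability $q/(\theta\mu)>0$, so Step 1 has finite expected cost. Step 2 has conditional expected cost at most $CL(y,0)^4$, which is $\pi$-integrable by Proposition~\ref{prop:nu}. Step 3 has bounded expected cost.
\end{proof}

\noindent{\bf Remark:} The exclusion of integer loads is used only in Proposition~\ref{prop:sweep}. If $\rho=k$, the $k$-server queue in the induction is critical, and neither of our bounds on the number of sweeps applies. We do not know whether Theorems~\ref{thm:ff} and~\ref{thm:ss} extend to these loads.

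\end{document}
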